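# Interior-point search directions with logarithmic dependence on the dimension for linear optimization with bounded circuit imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract** We derive search directions for linear optimization by transforming only one factor of the complementarity condition. Before it is perturbed, $xs=0$ is replaced by $xs^q=0$, with $q$ of order $\log n$. Let $\kappa$ be a known upper bound on the $\ell_1$ norms of the columns of all simplex tableaux of the constraint matrix. For a solvable problem with $n$ variables, the resulting full-Newton step algorithm attains relative accuracy $\epsilon$ in objective value and feasibility within $O(\kappa^2\log n\log(n\kappa/\epsilon))$ iterations. A variant that reuses each Newton matrix for polylogarithmically many right-hand sides needs $O(\kappa\log n\log(n\kappa/\epsilon))$ iterations. Hence the usual factor $\sqrt n$ disappears when $\kappa$ is bounded, as in transportation problems with a fixed number of sources. We also construct problems with $\kappa\le 3$ on which the first algorithm takes $O(\log^2 n)$ steps. From the same central starting point, every method with bounded centrality ratios, right-hand sides and barrier updates takes $\Omega(\sqrt n)$ steps.

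**Keywords** Linear optimization · Interior-point algorithm · Algebraic transformation · Full-Newton step · Circuit imbalance · Iteration complexity

## 1 Introduction

The polynomial interior-point methods (IPMs) for linear optimization (LO) go back to Karmarkar [17]. Renegar [22] showed that $O(\sqrt n\log(1/\epsilon))$ Newton steps reduce the optimality gap by a factor $\epsilon$, where $n$ is the number of inequalities. Roos et al. [23] give a systematic account of the primal–dual methods that attain this bound with full Newton steps.

Much later work has looked for better search directions. Peng et al. [21] and Bai et al. [3] derived them from kernel functions. Darvay [10] applied a function to both sides of the centering equation before linearizing it, and Darvay et al. [11] studied another such function. Zhang and Xu [27] wrote the equation as $xs=\mu v$, where $v=\sqrt{xs/\mu}$ is the variance vector. Darvay and Takács [12] applied Newton's method to $\varphi(v^2)=\varphi(v)$ and reported problems on which the choice of direction changes the iteration count considerably. Nevertheless, all the bounds proved in these works contain a factor of at least $\sqrt n$. This leaves open whether a componentwise transformation can change the order of the iteration count.

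There are known obstacles. Todd and Ye [24] proved an $\Omega(n^{1/3})$ lower bound for a class of long-step methods. Deza et al. [14] bent the central path by repeating redundant constraints. Mut and Terlaky [20] used such examples to show that the factor $\sqrt n$ is essentially sharp for a predictor–corrector algorithm.

Improvements have been obtained by other means. Lee and Sidford [18] use weights computed from leverage scores and replace $n$ by the rank $m$ of the constraint matrix, up to logarithmic factors. Vladu [26] obtained $\widetilde O(n^{1/3})$ iterations for quadratic problems with a symmetric M-matrix; see also Liu et al. [19] on M-matrix scaling. The method of [28] has only $O(\log(n/\epsilon))$ outer iterations, but it recenters by solving a nonlinear fixed-point equation instead of taking Newton steps. The bounds of Vavasis and Ye [25] and Dadush et al. [9] are polynomial in $n$ and logarithmic in a condition number of the matrix. These condition numbers are closely related to the circuit imbalance measures surveyed by Ekbatani et al. [15], which also govern the first-order method of Cole et al. [7].

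In this paper we transform the two factors of $xs=0$ differently. We obtain IPMs whose bounds are polynomial in a circuit imbalance $\kappa$ and polylogarithmic in $n$. The full-Newton step algorithm has quadratic dependence on $\kappa$ (Theorem 1), and a variant with longer steps has linear dependence (Theorem 2). Neither needs a given starting point (Corollary 1). For a transportation problem with $k$ sources and $N\ge k$ destinations, the number of linear systems is $k$ times a polylogarithmic factor, whereas the rank bound of [18] is of order $\sqrt N$. Theorem 3 shows that the gain is a property of the new directions and does not come from a sharper analysis alone. We know of no earlier interior-point bound that is polylogarithmic in $n$ for all matrices with bounded $\kappa$.

The number $\kappa$ can be exponential in the input length. Our bounds improve on the known ones only when $\kappa$ is small compared with $\sqrt{\min\{m,n-m\}}$. We assume exact arithmetic and that an upper bound $\kappa$ is available.

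Several ingredients have predecessors. Our path belongs to an inverse-power barrier, a type studied by den Hertog et al. [13]. For large powers it resembles the exponential trajectory of Cominetti and San Martín [8]. Barrier degrees of order $\log n$ appear in [21], where they are applied to $v$. Newton analyses based on the multiplicative stability of the Hessian were given by Bach [2] and Cohen et al. [6]. The truncation in Sect. 6 follows an idea of Bubeck et al. [5]. The principle of giving all reduced costs the same resolution is familiar from cost scaling [16]. What is new is the dimension-free estimate along the path (Lemma 2) and the complexity results and separation that follow from it.

Section 2 introduces the problem and the number $\kappa$, and Sect. 3 describes the known directions. The new directions are derived in Sect. 4 and analysed in Sect. 5. Section 6 treats longer steps, and Sect. 7 the starting point. Section 8 compares the new directions with the known ones, and Sect. 9 concludes.

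## 2 The linear optimization problem and its circuits

We work with the pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},\tag{D}$$

where $A\in\mathbb R^{m\times n}$ has rank $m\ge1$ and columns $a_1,\dots,a_n$, and $n\ge2$. A feasible triple is *strictly feasible* if $x,s>0$. Products, quotients, powers and logarithms of vectors are componentwise. The all-one vector is $e$, and $X,S$ are the diagonal matrices formed from $x,s$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

A *basis* is an index set $B$ for which $A_B$ is square and nonsingular. We define

$$\kappa(A)=\max_B\ \max_j\ \|A_B^{-1}a_j\|_1\ \ge1 .\tag{1}$$

A *circuit vector* is a nonzero element of $\ker A$ with minimal support. Each nonbasic tableau column gives a circuit vector. Conversely, deleting one index from the support of a circuit vector leaves a set that extends to a basis. Therefore

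$$\kappa(A)=\max\Big\{1,\ \max_{g,j}\frac{\|g\|_1}{|g_j|}-1\Big\},\tag{2}$$

where $g$ ranges over the circuit vectors and $j$ over the support of $g$. Thus $\kappa(A)$ is an $\ell_1$ version of the circuit imbalance of [15]. From (1) we also see that for $s>0$

$$\kappa(AS^{-1})\le\kappa(A)\,\frac{\max_i s_i}{\min_i s_i}.\tag{3}$$

*Example 1* For a network matrix, the circuit vectors are multiples of the signed incidence vectors of cycles. If all cycles have at most $L\ge2$ arcs, then $\kappa(A)\le L-1$. A transportation problem with $k$ sources has $\kappa(A)\le2k-1$, whatever the number of destinations.

*Example 2* Let $A$ be block-angular, with $r$ linking rows, at most $h$ rows in each block, and integer entries of absolute value at most $\Delta$. A circuit vector meets at most $r+1$ blocks. Otherwise a nontrivial combination of its restrictions to $r+1$ blocks would be a kernel vector with smaller support. Hence it involves at most $d=r+(r+1)h$ rows. Cramer's rule and Hadamard's inequality give $\kappa(A)\le d(\sqrt d\,\Delta)^d$, independently of the numbers of blocks and columns. In this case (D) has the form of a two-stage stochastic program.

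The following lemma connects $\kappa(A)$ with weighted projections.

**Lemma 1** *Let $D=\operatorname{diag}(d)$ with $d>0$, and let $G=A^T(ADA^T)^{-1}AD$. Then $\|G\|_\infty\le\kappa(A)$, and $d_iG_{ij}=d_jG_{ji}$ for all $i,j$.*

*Proof* By Cramer's rule and the Cauchy–Binet formula (see Ben-Tal and Teboulle [4]), for every $r\in\mathbb R^n$ we have

$$(ADA^T)^{-1}ADr=\sum_B\lambda_BA_B^{-T}r_B,\qquad \lambda_B=\frac{\det(A_B)^2\prod_{j\in B}d_j}{\det(ADA^T)},$$

and $\sum_B\lambda_B=1$. Thus $(Gr)_i$ is an average of the numbers $(A_B^{-1}a_i)^Tr_B$. Each has absolute value at most $\kappa(A)\|r\|_\infty$. The second assertion is the symmetry of $DG$. □

## 3 Search directions based on the variance vector

The classical central path is defined by feasibility and $xs=\mu e$. Kernel functions and the transformations of [10–12] all lead to systems of the form

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu vp_v,\tag{4}$$

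where $p_v$ is a continuous function applied componentwise to $v$. For instance, $p_v=(v-v^3)/(2v^2-e)$ in [12]. For the later comparison we need only three properties of such methods.

**Definition 1** Let $0<\gamma\le1$. A sequence of strictly feasible points $(x^k,y^k,s^k)$ is *$\gamma$-bounded* if there are numbers $\mu_k>0$ such that

$$\gamma\mu_ke\le x^ks^k\le\frac{\mu_k}{\gamma}e,\qquad \mu_{k+1}\ge\gamma\mu_k,\tag{5}$$

$$s^k(x^{k+1}-x^k)+x^k(s^{k+1}-s^k)\le\frac{\mu_k}{\gamma}e.\tag{6}$$

Consider a method based on (4) with step lengths at most one, which never reduces $\mu$ by more than a fixed factor. Suppose that it keeps the components of $v$ in a fixed compact subinterval of $(0,\infty)$ on which $p_v$ is defined. Then its iterates are $\gamma$-bounded, with $\gamma$ independent of the problem.

This applies to the full-Newton step algorithms of [10–12] and to the classical one in [23], because their proximity bounds confine $v$ to such an interval. It need not apply to methods in one-sided wide neighbourhoods, such as [1].

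## 4 New search directions using a one-sided transformation

Let $(x^0,y^0,s^0)$ be any strictly feasible point. We put

$$\nu_0=(x^0)^Ts^0,\qquad R=\frac{\nu_0}{\min_ix_i^0s_i^0},\qquad q=\max\{2,\lceil\log_2R\rceil\},\tag{7}$$

and we fix a number

$$\kappa\ge\kappa\big(A(S^0)^{-1}\big).\tag{8}$$

On the classical central path $R=n$. By (3), $\kappa$ can be taken of the order of $\kappa(A)$ when the components of $s^0$ are comparable.

The condition $xs=0$ is equivalent to $xs^q=0$. We perturb the latter form and consider, for $\mu>0$, the system

$$Ax=b,\quad x>0,\qquad A^Ty+s=c,\quad s>0,\qquad \frac{x}{x^0}\Big(\frac{s}{s^0}\Big)^q=\mu^qe.\tag{9}$$

The starting point solves (9) for $\mu=1$. If $x^0=s^0=e$, the last equation reads

$$xs=\mu\,x^{1-1/q}.$$

As in the equation $xs=\mu v$ behind [12, 27], the target depends on the iterate. Here it is not a function of the product $xs$, so (9) defines a path different from the classical one.

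We introduce the residual and the proximity measure

$$\rho=\log\frac{x}{x^0}+q\log\frac{s}{\mu s^0},\qquad \delta(x,s;\mu)=\|\rho\|_\infty .$$

All our steps come from systems of the form

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=r,\tag{10}$$

where

$$d_x=\frac{\Delta x}{x},\qquad d_s=q\,\frac{\Delta s}{s}.$$

Newton's method for $\rho=0$ gives $r=-\rho$, that is, $s\Delta x+qx\Delta s=-xs\rho$. Solving (10) requires one system with the usual matrix $AXS^{-1}A^T$. Figure 1 states the method.

> **Full-Newton step algorithm**
>
> Input: a strictly feasible $(x^0,y^0,s^0)$, an accuracy $\epsilon>0$, and $q,\kappa$ as in (7), (8). Set $\theta=1/(81q\kappa^2)$.
>
> **begin**
> &emsp;$(x,y,s):=(x^0,y^0,s^0)$; $\mu:=1$;
> &emsp;**while** $x^Ts>\epsilon$ **do begin**
> &emsp;&emsp;$\mu:=(1-\theta)\mu$;
> &emsp;&emsp;solve (10) with $r=-\rho$;
> &emsp;&emsp;$(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$;
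> &emsp;**end**
> **end.**

**Fig. 1** Full-Newton step algorithm

## 5 Analysis of the algorithm

Replace $A,c,x,s$ by $A(S^0)^{-1},\,c/s^0,\,s^0x,\,s/s^0$. This leaves $xs$, $\rho$, $d_x$ and $d_s$ unchanged. Hence in the proofs of Sects. 5 and 6 we may assume that

$$s^0=e,\qquad \kappa(A)\le\kappa,\qquad \frac{e^Tx^0}{\min_ix_i^0}=R\le2^q.\tag{11}$$

For $x,s>0$ let $w=xs$ and $\langle a,a'\rangle_w=\sum_iw_ia_ia_i'$, and denote the corresponding norm by $\|\cdot\|_w$. Define

$$H=S^{-1}A^T(AXS^{-1}A^T)^{-1}AX.$$

We have $H^2=H$, and $\operatorname{diag}(w)H$ is symmetric. So $H$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_w$. Its range is $S^{-1}\operatorname{Im}A^T$ and its kernel is $X^{-1}\ker A$. The solution of (10) is therefore

$$d_s=Hr,\qquad d_x=(I-H)r.\tag{12}$$

On the classical central path, $\|H\|_\infty$ can be of order $\sqrt n$. The next lemma shows that near the new path it is controlled by $\kappa$.

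**Lemma 2** *If $x,s>0$ and $\delta(x,s;\mu)\le1/3$ for some $\mu>0$, then*

$$\|H\|_\infty\le4\kappa,\qquad \|I-H\|_\infty\le5\kappa.$$

*Proof* Apply Lemma 1 with $d=x/s$. Since $H=S^{-1}GS$, each entry has two expressions:

$$H_{ij}=G_{ij}\frac{s_j}{s_i}=G_{ji}\frac{x_j}{x_i}.$$

Fix $i$. The first expression gives

$$\sum_{j:\,s_j\le2s_i}|H_{ij}|\le2\sum_j|G_{ij}|\le2\kappa .$$

If $s_j>2s_i$, then $\exp(2/3)<2$ yields

$$\frac{x_j}{x_i}=\frac{x_j^0}{x_i^0}\Big(\frac{s_i}{s_j}\Big)^q\exp(\rho_j-\rho_i)\le2^{1-q}\,\frac{x_j^0}{x_i^0}.$$

The second expression, the bound $|G_{ji}|\le\kappa$ and (11) now give

$$\sum_{j:\,s_j>2s_i}|H_{ij}|\le\kappa\,2^{1-q}R\le2\kappa .$$

Adding the two sums, we get $\|H\|_\infty\le4\kappa$. The other bound follows from $\kappa\ge1$. □

We now show that the path exists, and we estimate its sensitivity and the duality gap near it.

**Lemma 3** *For every $\mu>0$, system (9) has a unique solution $(x(\mu),y(\mu),s(\mu))$. Let $(x,y,s)$ be strictly feasible and $\delta=\delta(x,s;\mu)$.*

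*(i) If $\delta\le1/3$, then*

$$\Big\|\log\frac{x}{x(\mu)}\Big\|_\infty\le5\kappa\delta,\qquad q\Big\|\log\frac{s}{s(\mu)}\Big\|_\infty\le4\kappa\delta .$$

*(ii) If $\mu\le1$ and $\delta\le1/(20\kappa)$, then $x^Ts\le2\mu\nu_0$.*

*Proof* For $\omega\in\mathbb R^n$ consider the function

$$(x^0)^Ts+\frac1{q-1}\sum_ix_i^0\exp(\omega_i)\,s_i^{1-q}$$

on the positive vectors of $c+\operatorname{Im}A^T$. It has a positive definite Hessian and compact level sets. So it has a unique minimizer, which depends smoothly on $\omega$ by the implicit function theorem. Stationarity says exactly that $x=x^0\exp(\omega)s^{-q}$ satisfies $Ax=Ax^0=b$. Hence there is exactly one strictly feasible point with

$$\log(x/x^0)+q\log s=\omega .$$

The choice $\omega=(q\log\mu)e$ gives the solution of (9). Differentiating along a smooth curve $\omega(t)$ and using (12), we obtain

$$\frac{\dot x}{x}=(I-H)\dot\omega,\qquad q\,\frac{\dot s}{s}=H\dot\omega,\tag{13}$$

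where $H$ is evaluated at the moving point.

For (i), take $\omega(t)=(q\log\mu)e+t\rho$ with $0\le t\le1$. This curve joins the solution of (9) to $(x,y,s)$, and the proximity along it is $t\delta\le1/3$. Integrating (13) and applying Lemma 2 gives the two bounds.

For (ii), take $\omega(t)=qte$, so that $t=\log\mu$. Both $H$ and $I-H$ are orthogonal projections, and $q\ge1$. Hence, along the path,

$$\frac{d}{dt}x^Ts=q\langle e,(I-H)e\rangle_w+\langle e,He\rangle_w\ge\langle e,e\rangle_w=x^Ts .$$

Thus $x(\mu)^Ts(\mu)/\mu$ is nondecreasing in $\mu$, and it is at most $\nu_0$ for $\mu\le1$. By (i) and $q\ge2$,

$$x^Ts\le\exp(7\kappa\delta)\,x(\mu)^Ts(\mu)\le\exp(7/20)\,\mu\nu_0\le2\mu\nu_0 .\qquad\square$$

The next lemma establishes feasibility and quadratic convergence of the full-Newton step in the maximum norm.

**Lemma 4** *Let $(x,y,s)$ be strictly feasible and $\delta=\delta(x,s;\mu)\le1/(40\kappa^2)$. Then the full step with $r=-\rho$ gives a strictly feasible point $(x_+,y_+,s_+)$, and*

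$$\delta(x_+,s_+;\mu)\le20\kappa^2\delta^2\le\delta/2 .$$

*Proof* By (12) and Lemma 2, $\|d_x\|_\infty\le5\kappa\delta\le1/8$ and $\|d_s\|_\infty\le4\kappa\delta\le1/10$. So $x_+=x(e+d_x)$ and $s_+=s(e+d_s/q)$ are positive. Since $d_x+d_s=-\rho$, the new residual is

$$\rho_+=\big[\log(e+d_x)-d_x\big]+q\big[\log(e+d_s/q)-d_s/q\big].$$

For $|t|\le1/8$ we have $|\log(1+t)-t|\le t^2/(2-2|t|)\le4t^2/7$. Therefore

$$\|\rho_+\|_\infty\le\frac47\Big(25+\frac{16}{q}\Big)\kappa^2\delta^2\le20\kappa^2\delta^2 .\qquad\square$$

These lemmas yield the first iteration bound.

**Theorem 1** *Let $(x^0,y^0,s^0)$ be strictly feasible, let $q,\kappa$ satisfy (7), (8), and let $0<\epsilon\le\nu_0$. The algorithm in Fig. 1 keeps all iterates strictly feasible and reaches $x^Ts\le\epsilon$ within*

$$\Big\lceil81\,q\,\kappa^2\log\frac{2\nu_0}{\epsilon}\Big\rceil$$

*full-Newton steps.*

*Proof* We claim that $\delta\le1/(80\kappa^2)$ at the start of every iteration. Initially $\delta=0$. The update of $\mu$ adds to each component of $\rho$ the number

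$$-q\log(1-\theta)\le\frac{q\theta}{1-\theta}\le\frac1{80\kappa^2}.$$

So Lemma 4 applies, and it restores the claimed bound. By Lemma 3(ii), the gap after $k$ iterations is at most $2(1-\theta)^k\nu_0\le2\nu_0\exp(-k\theta)$. □

## 6 Longer steps

By Lemma 3, an update of order $1/(q\kappa)$ changes every variable on the path by only a small constant factor. A single Newton step may be too inaccurate for such an update. We therefore solve (10) several times with the same matrix.

Fix the current point and its residual $\rho$. For $|t|\le1/10$ let

$$h_i(t)=t+\exp(-\rho_i)\,(1+t/q)^{-q}-1 .$$

Extend $h_i$ to the real line by keeping it constant beyond each endpoint. Write $h(d)=(h_i(d_i))_{i=1}^n$, and put

$$K=\left\lceil\log_4\left(100\kappa\sqrt{\frac{x^Ts}{\min_ix_is_i}}\right)\right\rceil.\tag{14}$$

The resulting method is shown in Fig. 2.

> **Algorithm with longer steps**
>
> Input: as in Fig. 1. Set $\theta=1/(101q\kappa)$.
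>
> **begin**
> &emsp;$(x,y,s):=(x^0,y^0,s^0)$; $\mu:=1$;
> &emsp;**while** $x^Ts>\epsilon$ **do begin**
> &emsp;&emsp;$\mu:=(1-\theta)\mu$; $d_s:=0$;
> &emsp;&emsp;**repeat** $K$ times: set $r:=h(d_s)$ and solve (10);
> &emsp;&emsp;add the last solution $(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$;
> &emsp;**end**
> **end.**

**Fig. 2** Algorithm with longer steps

The inner loop contracts in the weighted Euclidean norm. Lemma 3 guarantees that the truncation does not affect its fixed point.

**Lemma 5** *Let $(x,y,s)$ be strictly feasible and $\delta(x,s;\mu)\le1/(50\kappa)$. Then the inner loop produces a strictly feasible point with $\delta(x_+,s_+;\mu)\le1/(100\kappa)$.*

*Proof* Define

$$d_x^*=\frac{x(\mu)}{x}-e,\qquad d_s^*=q\Big(\frac{s(\mu)}{s}-e\Big).$$

By feasibility, $d_x^*$ lies in the kernel of $H$ and $d_s^*$ in its range. Lemma 3(i) gives

$$e+d_x^*\ge\exp(-0.1)\,e\ge0.9\,e,\qquad \|d_s^*\|_\infty\le q\big(\exp(0.08/q)-1\big)<0.1 .$$

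Equation (9) reads $(e+d_x^*)(e+d_s^*/q)^q=\exp(-\rho)$. Hence

$$d_x^*+d_s^*=h(d_s^*).$$

For $|t|<1/10$ we have

$$h_i'(t)=1-\exp\big(-\rho_i-(q+1)\log(1+t/q)\big).$$

The exponent has absolute value at most $0.02+\frac32\cdot\frac{0.1}{0.95}<0.18$. So $|h_i'(t)|<1/4$, and $h_i$ is $1/4$-Lipschitz on the whole line.

Let $d_x^k,d_s^k$ be the $k$th inner solution, with $d_s^0=0$. Then

$$(d_x^{k+1}-d_x^*)+(d_s^{k+1}-d_s^*)=h(d_s^k)-h(d_s^*).$$

The two terms on the left are orthogonal for $\langle\cdot,\cdot\rangle_w$. So each has $w$-norm at most $\frac14\|d_s^k-d_s^*\|_w$. After $K$ steps both errors have $w$-norm at most $4^{-K}\sqrt{x^Ts}/10$. By (14), their maximum norms are at most $\eta=1/(1000\kappa)$. Consequently,

$$\Big\|\frac{x_+}{x(\mu)}-e\Big\|_\infty\le\frac{\eta}{0.9},\qquad \Big\|\frac{s_+}{s(\mu)}-e\Big\|_\infty\le\frac{\eta}{0.9\,q}.$$

Thus $x_+,s_+>0$, and the equality constraints hold by (10). The new residual is $\log(x_+/x(\mu))+q\log(s_+/s(\mu))$. Its maximum norm is at most $4\eta\le1/(100\kappa)$. □

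This reduces the dependence on $\kappa$ from quadratic to linear.

**Theorem 2** *Under the assumptions of Theorem 1, the algorithm in Fig. 2 keeps all iterates strictly feasible and reaches $x^Ts\le\epsilon$ within*

$$\Big\lceil101\,q\,\kappa\log\frac{2\nu_0}{\epsilon}\Big\rceil$$

*iterations. Each iteration uses one matrix $AXS^{-1}A^T$ and $O\big(\log\kappa+q\log(R\nu_0/\epsilon)\big)$ right-hand sides.*

*Proof* The update of $\mu$ raises $\delta$ by at most $q\theta/(1-\theta)\le1/(100\kappa)$. By Lemma 5, $\delta\le1/(100\kappa)$ holds at the start of every iteration. The iteration bound follows from Lemma 3(ii), as before.

It remains to estimate $K$. Consider the start of an iteration, before $\mu$ is updated. There $\epsilon<x^Ts\le2\mu\nu_0$, so $1/\mu<2\nu_0/\epsilon$. From $(x-x^0)^T(s-e)=0$ we get

$$(x^0)^Ts+e^Tx=x^Ts+\nu_0\le3\nu_0 ,$$

and hence $s_i\le3R$ for all $i$. Therefore

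$$x_is_i=x_i^0\mu^qs_i^{1-q}\exp(\rho_i)\ge\frac12x_i^0\mu\Big(\frac{\mu}{3R}\Big)^{q-1}.$$

Since $x^Ts\le2\mu Rx_i^0$, it follows that

$$\frac{x^Ts}{\min_ix_is_i}\le\Big(\frac{4R}{\mu}\Big)^q\le\Big(\frac{8R\nu_0}{\epsilon}\Big)^q .$$

Substituting this into (14) gives the stated bound. □

## 7 The starting point

The self-dual embedding adds dense rows and columns and may destroy the bound on $\kappa(A)$. We use an auxiliary problem that increases it by only a constant factor.

**Corollary 1** *Suppose that (P) has an optimal solution with value $z^*$, that $b,c\ne0$, and that a number $\kappa_0\ge\kappa(A)$ is known. Let $\bar x$ be any solution of $A\bar x=b$, with no sign condition. Let $0<\epsilon<1$ and $\Lambda=\log n\,\log(n\kappa_0/\epsilon)$. Then a vector $\hat x$ with*

$$A\hat x=b,\qquad \|\min\{\hat x,0\}\|_1\le\epsilon\|\bar x\|_1,\qquad c^T\hat x\le z^*+\epsilon\|c\|_\infty\|\bar x\|_1$$

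*can be found with $O(\kappa_0^2\Lambda)$ full-Newton steps. It can also be found with $O(\kappa_0\Lambda)$ iterations of the algorithm in Fig. 2, each having $O(\Lambda)$ right-hand sides.*

*Proof* Normalize so that $\|\bar x\|_1=\|c\|_\infty=1$. Let $x^*,s^*$ belong to an optimal basis $B$. Then $x_B^*=\sum_j\bar x_jA_B^{-1}a_j$ and $s_j^*=c_j-c_B^TA_B^{-1}a_j$. Hence $\|x^*\|_1\le\kappa_0$ and $\|s^*\|_\infty\le2\kappa_0$. Consider

$$\begin{aligned}\min\quad&c^T(x-u)+3\kappa_0e^Tu,\\ &A(x-u)=b,\qquad x+x'=2\kappa_0e,\qquad u+u'=2\kappa_0e,\\ &x,u,x',u'\ge0.\end{aligned}\tag{15}$$

At a feasible point,

$$c^T(x-u)=z^*+(s^*)^T(x-u)\ge z^*-2\kappa_0e^Tu .$$

So the objective of (15) is at least $z^*+\kappa_0e^Tu$. The value $z^*$ is attained at $x=x^*$, $u=0$. A primal–dual pair of (15) with gap at most $\epsilon$ therefore has $e^Tu\le\epsilon$, and $\hat x=x-u$ has the required properties.

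A strictly feasible primal point is

$$x=u'=\kappa_0e+\bar x/2,\qquad u=x'=\kappa_0e-\bar x/2 .$$

Its components lie in $[\kappa_0/2,3\kappa_0/2]$. Take dual multipliers $0$ for the first group of equations and $-6\kappa_0$ for the other two groups. All dual slacks then lie in $[5\kappa_0,10\kappa_0]$. For this starting point, $R\le24n$ and $10n\le\nu_0\le60n\kappa_0^2$.

The circuit vectors of the constraint matrix of (15) have the form $(g,g',-g,-g')$, where $(g,g')$ is a circuit vector of $[A,-A]$. There are two possibilities. Either $(g,g')$ has two equal nonzero entries, on a column and its negative, or it arises from a circuit vector of $A$ by moving some entries to the second half with opposite sign. By (2), the imbalance of (15) is at most $2\kappa_0+1\le3\kappa_0$. By (3), $\kappa=6\kappa_0$ satisfies (8). Theorems 1 and 2 now give the bounds. □

For transportation problems with $k$ sources, the second algorithm thus needs $O(k\log n\log(n/\epsilon))$ iterations. For the block-angular problems of Example 2 with fixed $r,h,\Delta$, the first needs $O(\log n\log(n/\epsilon))$ full-Newton steps. In both cases $b$ and $c$ may be arbitrary real vectors for which the problem is solvable, and the algorithms do not use the block structure.

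## 8 Comparison with the directions based on the variance vector

We compare the two kinds of directions on an explicit family of problems. As in [14, 20], repeated constraints are used to steer the classical central path.

Fix $0<\gamma\le1$ and an integer $\ell\ge1$. Put

$$N=\Big\lceil\frac{18\ell^2}{\gamma^3}\Big\rceil,\qquad \sigma=\frac{\gamma^2}{2\ell},\qquad t_j=j\sigma\quad(j=1,\dots,\ell).$$

The dual variables are $u,z_1,\dots,z_\ell$. We specify $A$ and $c$ by listing the dual slacks:

- $N+2\ell$ slacks equal to $u$;
- $N$ slacks equal to $2-u$;
- for each $j$, the pair $s_j=z_j$ and $s_j'=z_j+u-t_j$.

Thus $n=2N+4\ell$. At the starting point we take $u=z_1=\dots=z_\ell=1$ and $x^0=e/s^0$, and we set $b=Ax^0$. Then $e\le s^0\le2e$ and $x^0s^0=e$, so the starting point lies on the classical central path.

**Theorem 3** *This problem has $\kappa(A)\le3$. To reach $x^Ts\le\gamma^2/2$ from the given starting point,*

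*(i) every $\gamma$-bounded sequence needs at least $\gamma^{3/2}\sqrt n/13$ steps;*

*(ii) the algorithm in Fig. 1, with $\kappa=6$, needs $O(\log^2n)$ steps, where the implied constant is absolute.*

*Proof* A circuit consists of two of the repeated columns, of one repeated column and one pair, or of two pairs. In each case the nonzero entries of the circuit vector have equal absolute values. So $\kappa(A)\le3$ by (2), and $\kappa=6$ satisfies (8) by (3). We have $R=\nu_0=n$ and $n\ge\gamma^{-3}$. Part (ii) now follows from Theorem 1.

For (i), let $P$ and $Q$ be the sums of the primal variables belonging to the slacks $u$ and $2-u$, respectively. Let $x_j,x_j'$ belong to $s_j,s_j'$. With $\beta_j=1/(2-t_j)\in[1/2,1]$, the primal equations are

$$x_j+x_j'=1+\beta_j,\qquad P-Q=2\ell+\sum_{j=1}^\ell(\beta_j-x_j').$$

They imply

$$\ell\le P-Q\le3\ell.\tag{16}$$

In particular $x^Ts\ge uP\ge\ell u$. To reach the required gap, $u$ must fall from $1>t_\ell$ to a value at most $t_1$.

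Consider a step from a point with value $u$ and parameter $\mu$ to a point with value $u^+\le t_\ell=\gamma^2/2$ and parameter $\mu_+$. By (5), the new point satisfies

$$P^+\ge\frac{N\gamma\mu_+}{u^+}\ge\frac{2N\mu_+}{\gamma},\qquad Q^+\le\frac{N\mu_+}{\gamma}.$$

Then (16) gives $\mu_+\le3\ell\gamma/N$. Using (5) again, we get $\mu\le3\ell/N$, and therefore

$$\frac{3\mu}{\gamma}\le\frac{9\ell}{N\gamma}\le\sigma.\tag{17}$$

Suppose that this step has $u^+\le t_{j-1}$ and $u\ge t_{j+1}$ for some $1<j<\ell$. Before the step, $s_j'>u-t_j\ge\sigma$. By (5) and (17), $x_j'\le\mu/(\gamma\sigma)\le1/3$, and so $x_j>1$. After the step, positivity of the second slack in the pair gives $s_j^+>t_j-u^+\ge\sigma$. Hence $x_js_j^+>\sigma$.

On the other hand, (5), (6) and (17) give

$$x_js_j^+<x_js_j^++s_jx_j^+=2x_js_j+s_j(x_j^+-x_j)+x_j(s_j^+-s_j)\le\frac{3\mu}{\gamma}\le\sigma,$$

which is a contradiction.

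It follows that no step has more than two of the points $t_j$ in the interval $[u^+,u]$. Each $t_j$ lies in such an interval for some step, so at least $\ell/2$ steps are needed. Finally, $n\le42\ell^2/\gamma^3$ gives $\ell/2\ge\gamma^{3/2}\sqrt n/13$. □

## 9 Conclusion

We transformed the complementarity condition into $xs^q=0$, with $q$ logarithmic in the dimension, and followed the resulting path. Near this path the Newton projection has maximum norm at most $4\kappa$. This gives iteration bounds that are quadratic or linear in the circuit imbalance and depend on the dimension only through logarithms.

On the problems of Sect. 8, the new algorithm takes $O(\log^2n)$ full-Newton steps. Every direction of the form (4) takes $\Omega(\sqrt n)$ steps as long as its iterates are $\gamma$-bounded for a fixed $\gamma$. The choice of a componentwise transformation can therefore change the order of the iteration count.

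Two questions remain open. We do not know whether the linear dependence on $\kappa$ in Theorem 2 can be reduced. We also do not know whether weights that vary along the path can replace $\kappa$ by a polynomial in the largest circuit size, which would remove the dependence on the magnitudes of the matrix entries.
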